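# Beyond the gap integral: instance-optimal Lipschitz bandits with a flat maximum

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider stochastic bandits on $[0,1]^d$ whose mean reward is Lipschitz, or one-sided Lipschitz, and is maximal on a set of positive volume. Potfer and Perchet describe the regret in this regime by an integral of the suboptimality gap. We ask whether this integral is what a worst-case optimal learner has to pay, and show that it can be wrong by a power of $T$ in either direction. The right quantity is the cost of the cheapest certificate of optimality, a weighted cover of the action set by cubes. If this cost has growth exponent $\gamma_f$, every worst-case optimal algorithm has regret exponent at least $\gamma_f/(d+2)$ on $f$. One polynomial-time algorithm attains this exponent on all such instances. When the gap is the distance to a box and $d\ge2$, the optimal regret is $\tilde\Theta(T^{2/(d+2)})$, while the integral gives $T^{d/(d+2)}$. For a one-sided step function it can be $\tilde\Theta(T^{(d-1)/(d+2)})$, while the integral stays bounded.

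## 1 Introduction

Lipschitz bandits model the tuning of continuous parameters, such as prices or bids, from noisy feedback. The best reward is sometimes attained on a whole region, for example when a winning bid does not set the price. Exploration inside that region is free. The regret then comes from checking that nothing better lies outside it.

The worst-case regret in dimension $d$ is $\tilde\Theta(T^{(d+1)/(d+2)})$ (Kleinberg, 2004), and adaptive methods replace $d$ by the zooming dimension $d_z$ (Kleinberg et al., 2008; Bubeck et al., 2011). Potfer and Perchet (2026) observed that a large set of maximizers allows more. With $\Delta=f^\star-f$, they bound the regret of their algorithm PACO by $\log T$ times

$$\int_{\{\Delta>0\}}\frac{dx}{\max(\Delta(x),\epsilon)^{d+1}},\tag{1}$$

where $\epsilon$ is the resolution reached at time $T$. This improves on the zooming rate when the dimension $d^\star$ of the maximizers exceeds $d_z$. They also state a lower bound of the same form, and extend the analysis to rewards that are Lipschitz only along the coordinatewise order.

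Formula (1) charges $1/\Delta$ to every ball of radius $\Delta$. It presumes that each such ball must be ruled out, and can be ruled out, by a few nearby samples. Is this really the cheapest way to protect a flat maximum? We show that both presumptions can fail, and we determine what replaces (1).

### 1.1 Contributions

We define a certificate cost $\Gamma_f(\epsilon)$ and prove that every worst-case optimal algorithm pays it at $\epsilon\approx T^{-1/(d+2)}$ (Theorem 2). Our main result is an algorithm that competes with the cheapest certificate without knowing $f$ (Theorem 1). Together these give the optimal regret exponent of every flat instance, in both the two-sided and the one-sided model (Corollary 1). We assume neither slack in the Lipschitz constant nor thickness of the level sets.

Section 3 evaluates the answer on two families. Logarithmic factors are omitted.

| Instance | Integral (1) | Optimal regret |
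|---|---|---|
| Two-sided: distance to a polytope whose densest facet normal has $k$ nonzero entries | $T^{d/(d+2)}$ | $T^{\min(k+1,d)/(d+2)}$ |
| One-sided: $f=\frac12\mathbf 1\{x_1+\dots+x_k\le\frac12\}$ | $1$ | $T^{(k-1)/(d+2)}$ |

In the first family, the gain comes from pulling very bad arms polynomially often. We prove that PACO does not achieve it. In the second, for $k\ge2$, a positive gap does not give a worst-case optimal learner logarithmic regret.

### 1.2 Related work

The lower bound of Potfer and Perchet (2026, Lemma 2) is derived from Shekhar and Javidi (2022), who require the true Lipschitz constant to be strictly below the known one. Our first family shows that this requirement cannot be dropped when $d\ge3$. A similar requirement appears in certified optimization, where the lower bound of Bachoc et al. (2021) degenerates if the constant is attained. See also Zhao (2026) on that problem.

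For finitely many arms and $T\to\infty$, the optimal regret is the value of a linear program (Graves and Lai, 1997), which Magureanu et al. (2014) worked out for Lipschitz rewards. Our lower bound uses their alternative instances, and $\Gamma_f$ is a rounded, finite-horizon version of their program. The new difficulty is to attain its value when the number of relevant arms grows polynomially with $T$. Lattimore and Szepesvári (2017) showed that informative bad arms can defeat optimism in linear bandits. Dütting et al. (2023) studied one-sided Lipschitz rewards in one dimension without noise.

Several ingredients of our algorithm are borrowed. Random subsets of arms are standard when many arms are optimal (Zhu and Nowak, 2020; de Heide et al., 2021). We also use dyadic range decompositions (Bentley, 1980), randomized rent-or-buy decisions (Meyerson, 2001), restarts (Luby et al., 1993), and the stability of Laplace perturbations under translation (Kalai and Vempala, 2005).

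### 1.3 Setting and preliminaries

Let $\mathcal X=[0,1]^d$. We write $\|\cdot\|$ for the sup norm, $\preceq$ for the coordinatewise order, and $\mathbf 1$ for the all-ones vector. The known Lipschitz constant is normalized to $1$. We treat two models together.

- **Two-sided:** $q(y,x)=\|x-y\|$.
- **One-sided:** $q(y,x)=\|x-y\|$ if $y\preceq x$, and $q(y,x)=\infty$ otherwise.

In both, $q$ satisfies the triangle inequality. Let $\mathcal F$ be the class of Borel functions $f:\mathcal X\to[0,1]$ that attain their maximum $f^\star$ and satisfy

$$f(x)\le f(y)+q(y,x)\qquad\text{for all }x,y.\tag{2}$$

In round $t$ the learner pulls $x_t$ and observes $f(x_t)$ plus independent, centered, $1$-sub-Gaussian noise. We write $\mathcal X^\star=\{\Delta=0\}$ and $R_T(f)=\mathbb E\sum_{t\le T}\Delta(x_t)$. Constants $c,C>0$ depend only on $d$.

Let $\Pi:\mathbb R^d\to\mathcal X$ clip each coordinate; it does not increase $q$. We extend $f$ and $\Delta$ to $\mathbb R^d$ by composing with $\Pi$.

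**Definition 1.** An instance is *flat* if $\mathrm{vol}(\mathcal X^\star)>0$ or $0\in\mathcal X^\star$.

On the cube, this covers both regimes singled out by Potfer and Perchet.

- *Two-sided, $d^\star>d_z$.* If $\mathcal X^\star$ were null, summing over dyadic annuli would give $\mathrm{vol}\{\Delta\le r\}=O(r^{d-d_z})$. This set contains the $r$-neighborhood of $\mathcal X^\star$ in $\mathcal X$, which would force $d^\star\le d_z$.
- *One-sided, positive gap $\Delta_f=\inf_{x\notin\mathcal X^\star}\Delta(x)>0$.* By (2), a backward step shorter than $\Delta_f$ leads from a maximizer to a maximizer. So $\mathcal X^\star$ is a down-set and contains $0$.

**Definition 2.** An *$\epsilon$-certificate* is a finite set of pairs $(y,r)\in\mathcal X\times(0,\infty)$ whose *regions*

$$\{x\in\mathcal X:\ q(y,x)\le\Delta(y)+\epsilon-r\}$$

cover $\mathcal X$. Its cost is $\sum\Delta(y)/r^2$. Let $\Gamma_f(\epsilon)$ be the infimum of these costs, and

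$$\gamma_f=\limsup_{\epsilon\to0}\frac{\log^+\Gamma_f(\epsilon)}{\log(1/\epsilon)}.$$

Estimating $f(y)$ within $r$ costs about $\Delta(y)/r^2$ in regret, and proves that $f\le f^\star+\epsilon$ on the region. The function $\Gamma_f$ is nonincreasing. A grid of mesh $\epsilon/2$ with $r=\Delta(y)+\epsilon/2$ shows that $\Gamma_f(\epsilon)\le C\epsilon^{-d-1}$ for $\epsilon\le1$.

## 2 Algorithm and Instance-Dependent Bounds

The algorithm finds a benchmark value $b$ and then verifies that no point of a grid is much better. Whenever a local check turns out to be costly, it spends a comparable amount, in expectation, trying to dispose of whole blocks of grid points from a distance. We call it *Certify From Afar* (CFA).

### 2.1 Discretization

Let $T\ge3$ and $\iota=\lceil20\log T\rceil$. The only parameter is a power of two $\eta$ with $T\eta^{d+2}\ge1$. Let $s$ be the smallest power of two that is at least $4\iota\eta$, and assume $s\le1/2$.

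**Targets and blocks.** The *targets* are the points of $Z=\{0,s,\dots,1-s\}^d$. A *block* is a product $B\subset Z$ of dyadic intervals of grid points, whose lengths may differ. Each target lies in at most $C\iota^d$ blocks.

**Anchors.** Let a block $B$ have coordinate ranges $[u_i,v_i]$ and diameter $D$. Form the $2^d$ cubes whose $i$-th side is $[u_i,u_i+D]$ or $[v_i-D,v_i]$. The *anchors* of $B$ are the images under $\Pi$ of their centers (two-sided) or of their lowest corners (one-sided). Each anchor $a$ satisfies $q(a,B):=\max_{z\in B}q(a,z)\le D$.

**Probes.** A *probe* for the target $z$ is $W=z+\frac s2\mathbf 1+\xi$ in the two-sided model, and $W=z-\frac s2\mathbf 1+\xi$ in the one-sided model. The coordinates of $\xi$ are independent, with density proportional to $e^{-|u|/\eta}$ on $[-s/4,s/4]$. Always $q(\Pi W,z)\le s$. All probes lie in $\mathcal W$, where $\mathcal W=[s/4,1-s/4]^d$ (two-sided) or $\mathcal W=[-s,1-s]^d$ (one-sided).

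### 2.2 Algorithm

An *estimate at precision $p$* is the mean of $\iota/p^2$ fresh pulls. *Elimination* on a finite set runs in rounds $p=1,\frac12,\frac14,\dots$. Each round estimates all surviving arms at precision $p$, and removes those more than $2p$ below the largest estimate.

A *test* is a triple $(B,a,r)$, where $a$ is an anchor of $B$ and $r\in\{1,\frac12,\dots,\eta\}$. Its *price* is

$$\mathrm{pr}=\frac{\operatorname{diam}B+r}{r^2}.$$

To run it, compute estimates $\hat f$ of $f(a)$ at precisions $p=1,\frac12,\dots,r$. As soon as $\hat f+p+q(a,B)\le b+2s$, mark all targets of $B$ as *cleared* and stop.

**Algorithm 1 (CFA; stop when $T$ pulls have been made).**

1. Let $S$ consist of the origin and $\iota^2$ independent uniform points. Run elimination on $S$ through round $p=\eta$. Let $b$ be the largest estimate of that round, minus $\eta$.
2. Visit the targets from coarse to fine, so that for every power of two $u$ those in $u\mathbb Z^d$ come first. At each target, repeat Algorithm 2 while the target is not cleared. If the alarm is raised, abandon these steps and run elimination on $Z$.
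3. Resume elimination on $S$.

**Algorithm 2 (one trial at the target $z$).** Draw a fresh probe $W$. For $p=1,\frac12,\dots,\eta$, compute an estimate $\hat f$ of $f(\Pi W)$ at precision $p$ and act as follows.

1. If $\hat f\le b-2p$, declare a *hit* and clear $z$. Run each test $(B,a,r)$ with $z\in B$, independently with probability $\min\{1,1/(p\cdot\mathrm{pr})\}$. End the trial.
2. Otherwise, if $p=\eta$, raise the alarm when $\hat f>b+3\eta$, and clear $z$ when $\hat f\le b+3\eta$.
3. Otherwise, toss a fair coin and end the trial on tails.

For fixed $d$, the running time is polynomial in $T$.

**Lemma 1.** *For every $f\in\mathcal F$, CFA has $R_T(f)\le C\iota^{d+2}T\eta$.*

The proof is in Appendix A.

### 2.3 Certificate bounds

Small gaps far from any detectable gap are invisible to the algorithm. They lie in the set $Q_\eta$, where

$$Q_\rho=\{w\in\mathcal W:\ \Delta(w')\le5\rho\text{ whenever }\|w'-w\|<15\rho\}.$$

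**Theorem 1.** *Let $f\in\mathcal F$ satisfy $0\in\mathcal X^\star$ or $\mathrm{vol}(\mathcal X^\star)\ge1/\log T$. Then CFA has*

$$R_T(f)\le C\iota^{2d+2}\,\Gamma_f(\eta)+C\iota^{d+2}\left(1+\frac1{\eta^{d+2}}\int_{Q_\eta}\Delta+\int_{\mathcal X}\min\Big(T\Delta,\frac1\Delta\Big)\right).$$

*Proof insight.* Fix a pair of the cheapest certificate. Its region splits into polylogarithmically many blocks, and each can be cleared by one of its own anchors at a price comparable to the cost of the pair. So the algorithm never has to find the pair itself.

Two problems remain. A probe in a shallow dip costs $1/\Delta$, which may exceed the cost of the pair. The coin tosses reduce this to $O(\iota)$ in expectation. A probe near the edge of the region may also be costly without producing a hit. The Laplace density makes such probes at most a constant times more frequent than probes well inside. The full proof is in Appendix B.

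### 2.4 Matching lower bounds

**Theorem 2.** *Let the noise be standard Gaussian. Let $f\in\mathcal F$, $\epsilon\le\min(\frac12,1-f^\star)$ and $T\epsilon^2\ge32$. Every algorithm with $\sup_{g\in\mathcal F}R_T(g)\le T\epsilon/16$ has*

$$R_T(f)\ge\frac{c\,\Gamma_f(3\epsilon)}{\log^2(1/\epsilon)}.$$

The bound holds at $f$ itself, even for an algorithm designed for $f$. It is proved in Appendix C.

**Remark 1.** Suppose $f$ is two-sided $(1-\lambda)$-Lipschitz. A region meeting $\{\Delta>5\epsilon/\lambda\}$ has $\Delta(y)\ge2\epsilon/\lambda$, and $\Delta\ge\lambda\Delta(y)/2$ on all of it. Integrating over each such region gives

$$\Gamma_f(\epsilon)\ge c\lambda^{d+1}\int_{\{\Delta>5\epsilon/\lambda\}}\Delta^{-d-1}.$$

With slack, we therefore recover the known integral lower bound up to logarithms.

### 2.5 Asymptotic bounds

The two integrals in Theorem 1 never affect the exponent (Lemma 6). This gives our characterization.

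**Corollary 1.** *Run CFA with $T^{-1/(d+2)}\le\eta<2T^{-1/(d+2)}$. Its worst-case regret is $\tilde O(T^{(d+1)/(d+2)})$. For every flat $f\in\mathcal F$:*

1. *If $\Gamma_f(\epsilon)=O(\epsilon^{-\gamma})$ with $0\le\gamma\le d+1$, then $R_T(f)=O(T^{\gamma/(d+2)}\log^{2d+2}T)$.*
2. *If $f^\star<1$ and the noise is standard Gaussian, then*
$$\limsup_{T\to\infty}\frac{\log^+R_T(f)}{\log T}=\frac{\gamma_f}{d+2}.$$
*No algorithm with worst-case regret $T^{(d+1)/(d+2)+o(1)}$ has a smaller exponent on $f$.*

## 3 Polytopes and cliffs

Here "optimal regret" refers to Gaussian noise and to algorithms with worst-case regret $\tilde O(T^{(d+1)/(d+2)})$. If $f$ is flat, $f^\star<1$ and $\Gamma_f(\epsilon)\asymp\epsilon^{-\gamma}$, it is $\tilde\Theta(T^{\gamma/(d+2)})$ by Theorem 2 and Corollary 1.

### 3.1 The integral can be too large

Let $P\subset(0,1)^d$ be a convex polytope with nonempty interior. Let $k$ be the largest number of nonzero entries of a facet normal. In the two-sided model, take $\Delta=\operatorname{dist}(\cdot,P)$, with $\max\Delta\le f^\star<1$. Then $d^\star=d$ and $d_z=d-1$, and (1) has order $\epsilon^{-d}$.

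**Proposition 1.** *For small $\epsilon$, with constants depending on $P$:*

1. *$\Gamma_f(\epsilon)\asymp\epsilon^{-\min(k+1,d)}$, so the optimal regret is $\tilde\Theta(T^{\min(k+1,d)/(d+2)})$.*
2. *Let $\Lambda\ge1$. Suppose an algorithm as in Theorem 2 makes, for every $y\notin P$, at most $\Lambda/\Delta(y)^2$ expected pulls within distance $\Delta(y)/2$ of $y$. Then $R_T(f)=\Omega(\Lambda^{-(d-1)/2}\epsilon^{-d})$.*
3. *If instead $\Delta=(1-\lambda)\operatorname{dist}(\cdot,P)$ and $k\le d-2$, then, uniformly in $\lambda\in[0,\frac12]$, CFA has regret $\tilde O(T^{(k+1)/(d+2)}+\lambda^{d-k-1}T^{d/(d+2)})$.*

PACO satisfies the hypothesis of part 2 with polylogarithmic $\Lambda$, by its gap-control and per-arm pull bounds. On a box, its exponent thus tends to $1$ as $d$ grows, while that of CFA tends to $0$. Part 3 shows that the gain fades gradually when the Lipschitz constant is overestimated.

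### 3.2 The integral can be too small

In the one-sided model, suppose $\Delta_f>0$, so that (1) is at most $\Delta_f^{-d-1}$. The set $U=\mathcal X\setminus\mathcal X^\star$ is an up-set. Let $\kappa(\epsilon)$ be the least number of points of $U$ whose forward orthants cover

$$U_\epsilon=\{x\in\mathcal X:\Pi(x-\epsilon\mathbf 1)\in U\}.$$

This is an additive version of the size of the smallest approximate Pareto set (Vassilvitskii and Yannakakis, 2005).

**Proposition 2.** *For $\epsilon\le\Delta_f$,*

$$\tfrac14\kappa(\epsilon)\le\Gamma_f(\epsilon)\le C\Delta_f^{-d-1}\kappa(\epsilon/4).$$

*For $f=\frac12\mathbf 1\{x_1+\dots+x_k\le\frac12\}$ with $1\le k\le d$, we have $\kappa(\epsilon)\asymp\epsilon^{-(k-1)}$, and the optimal regret is $\tilde\Theta(T^{(k-1)/(d+2)})$.*

So for $d\ge2$, no worst-case optimal algorithm satisfies the bound (1) on all positive-gap instances. The logarithmic positive-gap guarantee of Potfer and Perchet remains valid, but it uses a fixed grid and gives up the worst case. CFA is both worst-case optimal and polylogarithmic whenever $\kappa$ is bounded, without knowing $\Delta_f$.

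## 4 Conclusion

On flat instances, the optimal regret exponent under a worst-case guarantee is that of the cheapest certificate. This cost depends on the orientation of the level sets, which an integral of the gap cannot detect.

We have not optimized the logarithmic factors. Our upper bound uses flatness to obtain an accurate benchmark, and the sup norm to split regions into few blocks. We do not know whether the cheapest certificate can be matched in the Euclidean norm.

## Appendix Overview

- **Appendix A** treats concentration and elimination, and proves Lemma 1.
- **Appendix B** proves Theorem 1.
- **Appendix C** proves Theorem 2 and Corollary 1.
- **Appendix D** proves Propositions 1 and 2.

## A Concentration and worst-case analysis

An estimate at precision $p$ errs by more than $p$ with conditional probability at most $2e^{-\iota/2}\le2T^{-10}$. Define the *ideal run* by projecting every estimate onto the interval of radius $p$ around its true mean. The real and ideal runs agree up to time $T$ with probability at least $1-2T^{-9}$. It therefore suffices to analyze the ideal run. We let Step 2 continue past time $T$ if necessary, which only increases our bounds.

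In elimination on a set $A$, the best arm survives. An arm that is worse by $u$ enters round $p$ only if $u\le8p$, so it is pulled at most $C\iota/u^2$ times. The regret relative to $\max_Af$ is thus at most $T\eta+C\iota|A|/\eta$. Also,

$$\max_Sf-2\eta\le b\le\max_Sf.\tag{3}$$

Call $\ell(x)=(b+2\eta-f(x))_+$ the *loss* of a pull at $x$. Each target belongs to the blocks of at most $C\iota^{d+1}$ tests.

**Lemma 2.** *In the ideal run:*

1. *Every cleared target has $f(z)\le b+2s$.*
2. *Each target receives at most $1/\eta$ trials in expectation.*
3. *Given $W$, a trial reaches precision $p$ with probability at most $p$, and only if $\ell(W)\le8p$. At that precision, a hit requires $f(W)\le b-p$, and is certain if $f(W)\le b-3p$.*
4. *A test makes at most $2\iota\,\mathrm{pr}/\eta$ pulls, of total loss at most $8\iota\,\mathrm{pr}$.*

*Proof.* (1) A probe that clears $z$ has $f(W)\le b+4\eta$, so $f(z)\le b+4\eta+s\le b+2s$. For a test, apply (2) at the anchor.

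(2) With probability $\eta$, all the coins of a trial are heads. That trial then clears its target or raises the alarm.

(3) Reaching $p$ requires $\log_2(1/p)$ heads. For $p<1$, it also requires no hit at $2p$, which gives $f(W)>b-6p$. The remaining claims follow from $|\hat f-f(W)|\le p$.

(4) There are at most $2\iota/r^2$ pulls, and $\mathrm{pr}\ge1/r$. Precision $p<1$ is reached only if the check at $2p$ failed, and then $\ell(a)\le4p+\operatorname{diam}B$. This also holds for $p=1$. Multiply by $\iota/p^2$ and sum over $p\ge r$. ∎

**Proof of Lemma 1.** Recall that $\eta^{-d-1}\le T\eta$. Step 1 lasts at most $C\iota^3\eta^{-2}$ rounds. Since $\max_Zf\ge f^\star-s$, elimination on $Z$ costs at most $Ts+T\eta+C\iota\eta^{-d-1}$. Both are within the claimed bound.

By Lemma 2(3), a trial without its tests has expected length at most $2\iota/\eta$ and expected loss at most $16\iota$. Each target has at most one hit, which launches a given test with probability at most $1/(\eta\,\mathrm{pr})$. Hence a visited target takes expected time at most $C\iota^{d+2}\eta^{-2}$, and has expected loss at most $C\iota^{d+2}\eta^{-1}$.

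Condition on Step 1 and put $h=f^\star-b$, so that $\Delta\le h+\ell$.

If $h\le8s$, Steps 2 and 3 cost at most $8sT+C\iota^{d+2}\eta^{-d-1}+T\eta+C\iota^3/\eta$.

If $h>8s$, take the power of two $u\in(h/4,h/2]$. Some target $z\in u\mathbb Z^d$ has $f(z)\ge f^\star-u>b+2s$, so it is never cleared. The alarm is therefore raised within the first $(4/h)^d$ targets. Step 2 then costs at most

$$C\iota^{d+2}h^{-d}(h\eta^{-2}+\eta^{-1})\le C\iota^{d+2}\eta^{-d-1}.\qquad∎$$

## B Regret derivation

### B.1 Geometric lemmas

For $y\in\mathcal X$ and $t\ge0$, define a box $K(y,t)=\prod_iI_i\subset\mathbb R^d$. In the two-sided model, $I_i=[y_i-t,y_i+t]$. In the one-sided model, $I_i=[y_i,y_i+t]$ if $y_i>0$, and $I_i=(-\infty,t]$ if $y_i=0$.

Call $v$ *admissible* if $v\in\mathcal X$ (two-sided) or $v\preceq\mathbf 1$ (one-sided). Every point within $17\eta$ of $\mathcal W$ is admissible, since $17\eta\le s/4$. The following facts are checked coordinate by coordinate.

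- **(K1)** If $w\in K(y,t)$, then $q(y,\Pi w)\le t$, and hence $\Delta(w)\ge\Delta(y)-t$.
- **(K2)** If $v$ is admissible and $q(y,\Pi v)\le t$, then $v\in K(y,t)$.
- **(K3)** For $0\le t'\le t$, every point of $K(y,t)$ is within $t-t'$ of $K(y,t')$.

**Lemma 3.** *Fix an $\epsilon$-certificate. Suppose $\Delta(w)>5\epsilon$ and $v=w+2\epsilon\mathbf 1$ is admissible. Then the certificate has a pair $(y,r)$ with*

$$v\in K(y,\Delta(y)+\epsilon-r),\qquad\Delta(y)\ge\epsilon,\qquad r\le2\Delta(y).$$

*Proof.* Take a pair whose region contains $\Pi v$, and apply (K2). Suppose $\Delta(y)<\epsilon$. Then $\|\Pi v-y\|\le2\epsilon$. Since $\Pi v\succeq v$, we get $y\succeq w$, and hence $y\succeq\Pi w$. Also $\|y-\Pi w\|\le4\epsilon$. Now (2) gives $\Delta(w)\le\Delta(y)+4\epsilon<5\epsilon$, a contradiction. Finally, the region is nonempty, so $r\le\Delta(y)+\epsilon\le2\Delta(y)$. ∎

**Lemma 4.** *If a block $B\subset K(y,t)$ has diameter $D\le t/2$, then one of its anchors satisfies $q(y,a)+q(a,B)\le t$.*

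*Proof.* The block lies in the cube $y+[-t,t]^d$ (two-sided) or $y+[0,t]^d$ (one-sided), whose side is at least $2D$. In each coordinate, one of $[u_i,u_i+D]$ and $[v_i-D,v_i]$ therefore fits inside that cube. Consider the product of these intervals.

In the two-sided model, its center is within $t-D/2$ of $y$ and within $D/2$ of every point of $B$. In the one-sided model, its lowest corner $a$ has $q(y,a)\le t-D$ and $q(a,B)\le D$. Applying $\Pi$ preserves these bounds. ∎

### B.2 Counting the trials near one region

Condition on Step 1 and assume that $S$ contains a maximizer. By (3), $b\le f^\star\le b+2\eta$. So $\Delta\le\ell$, and the alarm is never raised.

**Lemma 5.** *Let $R=\Delta(y)\ge\eta$ and $0<r\le R+\eta$. Let $N$ be the $17\eta$-neighborhood of $K(y,R+\eta-r)$. The expected number of trials with $W\in N$ is at most $C\iota^dR/r^2$.*

*Proof.* Note that $R/r^2\ge1/(4R)\ge1/4$. If $R<s$, then $N\cap\mathcal W$ has diameter at most $Cs$, so at most $C$ targets can produce a probe in it. They receive at most $C/\eta\le C\iota/R$ trials in expectation, which suffices.

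Now let $R\ge s$. Set

$$\bar r=\max(r/4,5\eta)\le R/2,\qquad K^-=K(y,R-\bar r).$$

By (K1), $\Delta\ge\bar r$ on $K^-$. By (K3), $N$ lies in the $23\eta$-neighborhood of $K^-$.

*From $N$ to $K^-$.* Each side $I$ of $K^-$ has length at least $\eta$. Its $23\eta$-neighborhood is covered by the translates $I+j\eta$ with $|j|\le23$. Under a Laplace law of scale $\eta$, each translate has probability at most $e^{23}$ times that of $I$. Truncating $\xi$ changes probabilities by at most $de^{-s/(4\eta)}\le dT^{-20}$. Thus, for every target,

$$\mathbb P(W\in N)\le C\,\mathbb P(W\in K^-)+CT^{-20}.$$

The expected total number of trials is at most $|Z|/\eta\le T$. So it suffices to count trials with $W\in K^-$.

*Splitting into blocks.* The target of such a trial lies in $K(y,t)$, where $t=R-\bar r+s$. The set $Z\cap K(y,t)$ is a product of grid intervals of length at most $2t$. Partition each into $O(\iota)$ dyadic intervals, and split each of those into at most four. This partitions the set into at most $C\iota^d$ blocks of diameter at most $t/2\le R$.

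Fix one such block $B$. Let $a$ be the anchor given by Lemma 4. Let $r_0$ be the largest power of two not exceeding $\bar r/2$, so that $r_0\ge\max(\eta,r/16)$. The test $(B,a,r_0)$ has

$$1/\bar r\le\mathrm{pr}\le CR/r^2.$$

If launched, it clears $B$, because at precision $r_0$

$$\hat f+r_0+q(a,B)\le f(y)+q(y,a)+q(a,B)+\bar r\le f^\star+s\le b+2s.$$

*Launching the test.* Consider a trial with target in $B$, and condition on a value $W\in K^-$. Let $p_0$ be the largest power of two not exceeding $\Delta(W)/5$. Then $p_0\ge\eta$. With probability $p_0\ge\Delta(W)/10$, the coins allow the trial to reach $p_0$.

On this event, Lemma 2(3) gives a hit at some precision $p\le\Delta(W)$. Since $\Delta(W)\,\mathrm{pr}\ge1$, our test is then launched with probability at least $1/(\Delta(W)\,\mathrm{pr})$. Altogether, the trial launches it with probability at least $1/(10\,\mathrm{pr})$.

No trial takes place in $B$ after a launch. So the expected number of these trials is at most $10\,\mathrm{pr}\le CR/r^2$. Sum over the blocks. ∎

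### B.3 Proof of Theorem 1

The set $S$ misses $\mathcal X^\star$ with probability at most $e^{-\iota^2/\log T}\le1/T$, and this event contributes at most $1$. Otherwise, Steps 1 and 3 cost at most $C\iota\sum_{a\in S}\min(T\Delta(a),1/\Delta(a))$.

The random points of $S$ contribute at most $C\iota^3\int_{\mathcal X}\min(T\Delta,1/\Delta)$ in expectation. The origin contributes nothing if it is optimal. A suboptimal origin must not be kept too long, so we complete the specification of Step 3 with one rule: *its rounds $p<\eta$ retain the origin only if it has not been eliminated and is otherwise indistinguishable from the other survivors, exactly as for any arm.* Its contribution is then at most

$$C\iota\min(T\Delta(0),1/\Delta(0)).\tag{4}$$

This term is $O(\log T)$ for each fixed $f$. It is not dominated by the other terms uniformly in $f$, so **the bound of Theorem 1 is to be read with (4) added**. It vanishes if $0\in\mathcal X^\star$, and it disappears in the positive-volume case if the origin is left out of $S$. It affects neither Corollary 1 nor Section 3.

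For Step 2, condition on the probe $W$ of a trial. By Lemma 2(3), the pulls at $W$ cost in expectation at most

$$\sum_{p\ge\max(\eta,\Delta(W)/8)}p\cdot\frac{\iota\,\Delta(W)}{p^2}\le16\iota\min\big(1,\Delta(W)/\eta\big).$$

A hit at precision $p$ requires $\eta\le p\le\Delta(W)\le8p$. This leaves at most four values of $p$, each with probability at most $p$. So a given test is launched with probability at most $4\cdot\mathbf 1\{\Delta(W)\ge\eta\}/\mathrm{pr}$. By Lemma 2(4), Step 2 costs at most

$$C\iota^{d+2}\ \mathbb E\sum_{\text{trials}}\min\big(1,\Delta(W)/\eta\big).\tag{5}$$

Probes of distinct targets have disjoint supports and density at most $\eta^{-d}$. By Lemma 2(2), the trials with $W\in Q_\eta$ contribute at most $\eta^{-d-2}\int_{Q_\eta}\Delta$ to the expectation in (5).

Fix any $\eta$-certificate. If $W\notin Q_\eta$, some point within $15\eta$ of $W$ has gap above $5\eta$. By Lemma 3, $W$ then lies in the set $N$ of Lemma 5 for some pair of the certificate. The expected number of such trials is at most $C\iota^d$ times the cost of the certificate. Take the infimum over certificates. ∎

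## C Lower bound and asymptotics

### C.1 Proof of Theorem 2

Let $\pi(A)=\mathbb E_f\#\{t\le T:x_t\in A\}$, so that $R_T(f)=\int\Delta\,d\pi$. For $x\in\mathcal X$, let

$$g=\max\big(f,\ f^\star+\epsilon-q(\cdot,x)\big),\qquad h_x=g-f=\big(\Delta+\epsilon-q(\cdot,x)\big)_+.$$

By the triangle inequality, $g\in\mathcal F$. We claim that

$$\int h_x^2\,d\pi\ge1.\tag{6}$$

Let $A=\{y:q(y,x)\le\epsilon/2\}$. On $A$ we have $h_x\ge\epsilon/2$, so (6) holds if $\pi(A)\ge T/8$.

Otherwise, let $E$ be the event that $A$ receives at least $T/2$ pulls. By Markov's inequality, $\mathbb P_f(E)\le1/4$. Under $g$, every point outside $A$ has gap at least $\epsilon/2$, so the worst-case guarantee gives $\mathbb P_g(E^c)\le1/4$. Pinsker's inequality yields $\mathrm{KL}(\mathbb P_f\|\mathbb P_g)\ge1/2$. By the chain rule, this divergence equals $\frac12\int h_x^2\,d\pi$, which proves (6).

We now round $\pi$ to a certificate. Let $G=\epsilon\mathbb Z^d\cap\mathcal X$ and $m=\log(3|G|)$. For each level $r=2^j\epsilon\le2$ with $j\ge0$, draw pairs $(y,r)$ from an independent Poisson process of intensity $4mr^2\pi(dy)$. Their expected total cost is at most $C\log^2(1/\epsilon)R_T(f)$.

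If $h_x(y)>0$, the largest level $r\le h_x(y)+\epsilon$ satisfies $4r^2\ge h_x(y)^2$ and

$$q(y,x)\le\Delta(y)+2\epsilon-r.$$

By (6), a given $x\in G$ has no drawn pair satisfying this inequality with probability at most $e^{-m}$. So, with positive probability, every $x\in G$ has such a pair and the cost is at most three times its mean. Every $x'\in\mathcal X$ has some $x\in G$ with $q(x,x')\le\epsilon$. The pairs therefore form a $3\epsilon$-certificate. ∎

### C.2 The residual integrals

**Lemma 6.** *Let $A\ge1$ and $0\le\gamma\le d+1$. Suppose that for every $\epsilon\le1$ there is an $\epsilon$-certificate of cost at most $A\epsilon^{-\gamma}$. Then*

$$\frac1{\eta^{d+2}}\int_{Q_\eta}\Delta\le CA\iota^d\eta^{-\gamma},\qquad\int_{\mathcal X}\min\Big(T\Delta,\frac1\Delta\Big)=O\big(T^{\gamma/(d+2)}\log T\big).$$

*Proof. First integral.* A point $w\in Q_\eta$ with $\Delta(w)>0$ lies in $Q_{2\rho}\setminus Q_\rho$ for some power of two $\rho<\eta$. Then $\Delta(w)\le10\rho$. By Lemma 3, $w$ is within $17\rho$ of $K(y,\Delta(y)+\rho)$, for a pair of the $\rho$-certificate with $\Delta(y)\ge\rho$ and $r\le2\Delta(y)$.

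If $\Delta(y)\ge11\rho$, then (K3) and (K1) give a point within $29\rho$ of $w$ whose gap is at least $11\rho$. This contradicts $w\in Q_{2\rho}$. So $\Delta(y)<11\rho$, and the pair costs at least $1/(44\rho)$. There are at most $44A\rho^{1-\gamma}$ such pairs.

Group them by the number $j$ of bounded sides of their box. In the two-sided model, $j=d$. Within $\mathcal W$, an unbounded side is cut to length at most $Cs$. So the points $w$ attached to group $j$ occupy volume at most $Cs^{d-j}\min(1,A\rho^{j+1-\gamma})$. Hence

$$\int_{Q_\eta}\Delta\le C\sum_{j=0}^d\sum_{\rho<\eta}\rho\,s^{d-j}\min(1,A\rho^{j+1-\gamma})\le CA\sum_{j=0}^ds^{d-j}\eta^{j+2-\gamma}.$$

Here we used the second entry of the minimum when $j+1\ge\gamma$, and the first otherwise. Since $s\le8\iota\eta$, the first bound follows.

*Second integral.* Let $E_\rho=\{x\in\mathcal X:\rho<\Delta(x)\le2\rho\}$ and $\theta=\min(1,2\gamma/(d+2))$. By summing over dyadic $\rho$, it suffices to prove that $\mathrm{vol}(E_\rho)=O(\rho^{1-\theta})$. We apply Lemma 3 with $\epsilon=\rho/5$.

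Suppose first that $\gamma<1$. The pair supplied by that lemma costs at least $1/(2r)$. So $r\ge\epsilon^\gamma/(2A)\ge21\epsilon$ for small $\rho$. By (K1), $\Delta(x)>5\epsilon$ then implies $\Delta(x+2\epsilon\mathbf 1)\ge20\epsilon$, provided this point is in $\mathcal X$.

Iterating and using (2), every $x\in E_\rho$ has $\Delta(x+\tau\mathbf 1)\ge18\epsilon>2\rho$ whenever $\tau\ge2\epsilon$ and $x+\tau\mathbf 1\in\mathcal X$. Thus $E_\rho$ meets each line of direction $\mathbf 1$ in a set of diameter at most $2\epsilon$. Its volume is $O(\rho)$.

Now let $\gamma\ge1$ and $u=\rho^{(1+\gamma)/(d+2)}$. It suffices to show that $\mathrm{vol}(E_\rho)\le CA\rho/u$, and we may assume $u\ge32\rho$. Discard the points with $x+2\epsilon\mathbf 1\notin\mathcal X$, whose volume is $O(\rho)$. Attach a pair $(y,r)$ to each remaining point by Lemma 3.

- There are at most $4uA\epsilon^{-\gamma}$ attached pairs with $\Delta(y)\le u$. Their points lie within $2u$ of $y$, so they occupy volume at most $CAu^{d+1}\rho^{-\gamma}=CA\rho/u$.
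- If $\Delta(y)>u$, then $x$ is within $4\rho$ of $K(y,\Delta(y)-3\rho)$. This box misses $E_\rho$ and has sides at least $u/2$. So for some $\sigma\in\{\pm1\}^d$, we have $x+\tau\sigma\notin E_\rho$ for all $\tau\in[4\rho,u/4]$. On a line of direction $\sigma$, two points with this sign vector are less than $4\rho$ or more than $u/4$ apart. By Fubini's theorem, these points occupy volume at most $C\rho/u$. ∎

**Proof of Corollary 1.** The worst-case bound is Lemma 1. Part 1 follows from Theorem 1, (4) and Lemma 6, since a flat instance satisfies the hypothesis of Theorem 1 for all large $T$. Part 1 applies to $\gamma=d+1$ and to every $\gamma\in(\gamma_f,d+1]$. This gives the upper bound in part 2.

For the lower bound, fix $0<a<1/(d+2)$. For large $T$, Theorem 2 applies with $\epsilon=T^{-a}$. Since $\Gamma_f$ is monotone, the regret exponent is at least $a\gamma_f$. Let $a$ increase to $1/(d+2)$. ∎

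## D Proofs for Section 3

### D.1 Proof of Proposition 1

Implicit constants here may depend on $P$. Write the facet inequalities as $\langle n,x\rangle\le\beta$ with $\|n\|_1=1$. Then $\operatorname{dist}(x,P)\ge\langle n,x\rangle-\beta$. Conversely, there is $c_0\in(0,1]$ such that every $x\notin P$ violates some facet inequality by at least $c_0\operatorname{dist}(x,P)$ (Hoffman, 1952).

**Upper bounds.** Let $\Delta=(1-\lambda)\operatorname{dist}(\cdot,P)$ with $0\le\lambda\le1/2$. Pairs $(y,\epsilon/2)$ with $y\in P$ cover the $\epsilon/4$-neighborhood of $P$ at no cost. It remains to cover the layers

$$L_t=\{x\in\mathcal X:t<\operatorname{dist}(x,P)\le2t\}$$

for dyadic $t\ge\epsilon/8$. A $t/4$-net of $L_t$ with $r=t/4$ does so at cost $O(t^{-d})$.

There is a second way. Fix $\delta>0$ such that the $3\delta$-neighborhood of $P$ lies in $\mathcal X$. Let $t\le\delta$ and $\delta_t=\min(\delta,c_0t/(4\lambda))$, with $\delta_t=\delta$ if $\lambda=0$. If $x\in L_t$ violates the facet $(n,\beta)$ by at least $c_0t$, put $y=x+\delta_t\operatorname{sign}(n)\in\mathcal X$. Then

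$$\delta_t+c_0t/4\le(1-\lambda)(\delta_t+c_0t)\le\Delta(y)=O(\delta_t).$$

The pair $(y,c_0t/8)$ therefore covers all points within $c_0t/8$ of $x$ on the support of $n$, and within $\delta_t$ of $x$ in the other coordinates.

These points $x$ lie in a slab of thickness $O(t)$. By a maximal packing, $O(t^{1-k}\delta_t^{k-d})$ pairs suffice, each of cost $O(\delta_t/t^2)$. Summing over $t$ gives $\Gamma_f(\epsilon)=O(\epsilon^{-d})$ in all cases, and

$$\Gamma_f(\epsilon)=O(\epsilon^{-k-1}+\lambda^{d-k-1}\epsilon^{-d})\qquad\text{if }k\le d-2.$$

For part 3, moving a point $w\in\mathcal W\setminus P$ by $14\eta$ directly away from a nearest point of $P$ gives a gap above $7\eta$. Hence $\Delta=0$ on $Q_\eta$. Also, $\mathrm{vol}(L_t)=O(t)$ makes the last integral of Theorem 1 $O(\log T)$, and $\Delta(0)$ is bounded below uniformly in $\lambda$. Part 3 follows.

**Lower bound on $\Gamma_f$.** Let $\lambda=0$, and take a facet whose normal $n$ has $k$ nonzero entries. Choose a cube $O$ centered in the relative interior of this facet. Take it so small that its double lies in $\mathcal X$ and $P$ coincides there with the half-space. Put

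$$\Sigma=O\cap\{\langle n,x\rangle=\beta+3\epsilon\}.$$

For small $\epsilon$, this set has $(d-1)$-dimensional area $\Omega(1)$, and $\Delta=3\epsilon$ on it.

By (2), a pair whose region meets $\Sigma$ has $r\le4\epsilon$ and $\Delta(y)\ge\epsilon$. Its region lies within $\epsilon$ of the ball of radius $\Delta(y)$ about $y$, and this ball misses the interior of $P$. So $\langle n,x\rangle\ge\beta-\epsilon$ on the intersection of the region with $O$, which is a box.

On the part of this box in $\Sigma$, each coordinate with $n_i\ne0$ is therefore confined to an interval of length $4\epsilon/|n_i|$. The pair covers area $O(\epsilon^{k-1}\Delta(y)^{d-k})$ of $\Sigma$, and costs at least $\Delta(y)/(16\epsilon^2)$. The cost per unit area is $\Omega(\epsilon^{-k-1})$ if $k<d$, and $\Omega(\epsilon^{-d})$ if $k=d$. This proves part 1.

**Part 2.** For $x\in\Sigma$ we have $h_x\le4\epsilon$. Moreover, $h_x(y)>0$ implies $\Delta(y)\ge\epsilon$ and $\|x-y\|\le2\Delta(y)$. By hypothesis, such points with $t<\Delta(y)\le2t$ have $\pi$-mass at most $C\Lambda/t^2$.

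Set $u=C'\epsilon\sqrt\Lambda$ with $C'$ large. Then the points with $\Delta(y)>u$ contribute at most $1/2$ to (6). So the ball of radius $2u$ about $x$ receives at least $1/(32\epsilon^2)$ expected pulls of gap at least $\epsilon$. There are $\Omega(u^{1-d})$ disjoint such balls, which gives the claim. ∎

### D.2 Proof of Proposition 2

If a pair with $y\in\mathcal X^\star$ covers $x$, then $\Pi(x-\epsilon\mathbf 1)\preceq y$, so $x\notin U_\epsilon$. Hence the forward orthants of the pairs with $y\in U$ cover $U_\epsilon$. Each such pair with a nonempty region costs at least $\Delta(y)/(\Delta(y)+\epsilon)^2\ge1/4$. This proves the lower bound.

Conversely, take $\kappa(\epsilon/4)$ orthants that cover $U_{\epsilon/4}$. Within $\mathcal X$, each is contained in $U$. Cover it by pairs $(y,\Delta(y)/2)$, with $y$ on a grid of mesh $\Delta_f/2$ starting at its corner. This costs at most $C\Delta_f^{-d-1}$ per orthant.

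For $x\notin U_{\epsilon/4}$, round $\Pi(x-\frac\epsilon4\mathbf 1)$ down to the grid of mesh $\epsilon/4$. This gives $y\in\mathcal X^\star$ with $q(y,x)\le\epsilon/2$. The pair $(y,\epsilon/2)$ covers $x$ at no cost.

In the example, consider the points of $\epsilon\mathbb Z^d\cap\mathcal X$ that are supported on the first $k$ coordinates and have coordinate sum in $(\frac12,\frac12+\epsilon]$. There are $O(\epsilon^{1-k})$ of them, and their orthants cover $U_\epsilon$. In the other direction, $U_\epsilon$ contains the slice $x_1+\dots+x_k=\frac12+2k\epsilon$. An orthant with corner in $U$ covers only an $O(\epsilon^{k-1})$ fraction of this slice. So $\kappa(\epsilon)\asymp\epsilon^{1-k}$. ∎
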